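\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cH}{\mathcal H}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf\Large Empirical stratification requires a learnable score:\\
a converse to the $n^{-1/4}$ rule for every score model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Empirical stratification studies how a treatment effect varies with an empirical score, the baseline prediction of a post-treatment variable. Root-$n$ inference is justified by assuming that the score can be learned at rate $n^{-1/4}$. This paper shows that no estimator can avoid such an assumption, whatever the model for the score. Fix any covariate distribution and any class of nondegenerate scores, and leave the outcome unrestricted. Up to one logarithm, the minimax error for the slope of the projected treatment effect curve from $n$ units is at least the minimax $L_1$ error for learning the score from $n^2$ units. Root-$n$ estimation therefore forces the learning rate $n^{-1/4}\log n$. It forces the rate $n^{-1/6}$ even when the outcome regression is as simple as the score. Conversely, for scores bounded away from zero and one, any polynomial $L_2$ learning rate faster than $n^{-1/4}$ permits root-$n$ estimation without an outcome model. When the two norms give the same learning exponent, the threshold is thus $1/4$ in every model, although the rate below the threshold depends on the model. When the score is unrestricted, every valid confidence interval for the slope must also cover a partially identified principal causal contrast.
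\end{abstract}

\section{Introduction}

\subsection{Motivation and research questions}

Investigators often ask whether a treatment works differently for people who would experience a post-treatment variable (PV), such as an adverse event or noncompliance. Principal stratification groups people by their potential PV values (Frangakis and Rubin, 2002). These groups are latent, and their treatment effects are identified only under further assumptions. Predictive analyses instead group people by a baseline prediction of the PV (Abadie et al., 2018; Kent et al., 2020). Cheng, Wang and Zhang (2026) give this practice a causal formulation. They call the prediction an empirical score, define the empirical-stratum treatment effect (ETE) as the effect given the score, and show that ignorability and positivity identify it.

The score is an unknown regression function, so identification does not settle what a study can reveal. For root-$n$ inference on a projection of the ETE curve, Cheng et al.\ assume that the score is estimated with error $o_\Prob(n^{-1/4})$, a familiar condition in debiased machine learning (Chernozhukov et al., 2018). There is reason to hope that a better estimator could dispense with it. Functionals can be much easier to estimate than the regressions that define them (Robins et al., 2008). In high-dimensional linear and logistic models, some remain estimable when the regression cannot be learned at all (Kong and Valiant, 2018; Chen et al., 2024).

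Existing lower bounds address this possibility one model at a time. They cover H\"older balls (Birg\'e and Massart, 1995; Robins et al., 2009) and approximately sparse classes (Bradic et al., 2019). Structure-agnostic bounds cover the model of all functions near a given estimate (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Such results show that a rate condition cannot be removed in \emph{some} model. They leave open whether the structure of an investigator's own model could remove it. For regression on an estimated score, Mammen et al.\ (2012) and Wu et al.\ (2026) give upper bounds, and the latter list minimax lower bounds as an open direction.

We therefore take the score model to be arbitrary and ask two questions. If the projected ETE can be estimated at the root-$n$ rate, must the score be learnable at rate $n^{-1/4}$? If the score cannot be learned, is there still an advantage over principal stratification?

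\subsection{Our contributions}

The main result, Theorem~\ref{thm:lower}, converts any lower bound for learning the score into a lower bound for the projected ETE. It needs no smoothness, convexity, symmetry or entropy condition, and its constant does not depend on the dimension or on the class. To our knowledge, it is the first converse to a nuisance rate condition that holds separately in every model. Theorem~\ref{thm:upper} gives a sufficient condition with the same exponent $1/4$, and Proposition~\ref{prop:examples} shows that the exponents in both theorems are attained. Theorem~\ref{thm:ps} treats the unrestricted model, in which empirical stratification is at least as hard as principal stratification.

Several ideas are borrowed. Vadhan (2017) and Kothari and Livni (2018) convert algorithms that detect correlation with a class into learners, at a polynomial cost. Jia and Polyanskiy (2025) prove a square-root relation between testing and estimation for orthosymmetric convex sets in the Gaussian sequence model. Our use of the chain rule for information adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The new steps apply it across the two arms of a trial and localize it so that the exponents are sharp. The estimator in Theorem~\ref{thm:upper} uses minimax balancing weights as in Hirshberg and Wager (2021), with a truncation in the style of Ossiander (1987). Theorem~\ref{thm:ps} uses the mixing device of Robins and Ritov (1997) and Barber (2020).

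\section{The empirical stratification problem}

\subsection{Preliminaries}

We observe $n$ independent copies of $O=(X,Z,M,Y)$. The covariate $X$ takes values in a standard Borel space $\mathcal X$. The PV $M=M(Z)$ and the outcome $Y=Y(Z)$ are binary. The treatment $Z$ is a fair coin, independent of $X$ and of all potential values. Define the empirical score, the conditional effect and the ETE by
\[
\tau(X)=\Prob\{M(1)=1\mid X\},\quad \delta(X)=\E\{Y(1)-Y(0)\mid X\},\quad
\mathrm{ETE}(t)=\E\{\delta(X)\mid\tau(X)=t\}.
\]
For example, $\tau$ may be the risk of an adverse event under treatment. The ETE then describes how the benefit changes with that risk. Under a linear working model, the projected ETE curve has slope
\[
\beta=\frac{\Cov\{\tau(X),\delta(X)\}}{\Var\{\tau(X)\}}.
\]
This is the parameter $\beta_{\mathrm{diff},1}$ that Cheng et al.\ report in both of their applications.

\subsection{Definition of score models}

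A \emph{score model} is a law $Q$ on $\mathcal X$ together with a nonempty class $\cH$ of measurable functions from $\mathcal X$ to $[0,1]$. Norms $\|\cdot\|_q$, inner products, means and variances of functions are taken under $Q$. The following condition keeps the slope well defined.

\begin{assumption}[Nondegeneracy]\label{as:var}
$\Var(h)\ge v_0>0$ for every $h\in\cH$.
\end{assumption}

Let $\mathcal P$ contain all laws with $X\sim Q$ and $\tau\in\cH$. It does not restrict the outcome. Let $\mathcal P^{\lin}\subset\mathcal P$ be the submodel in which
\[
\E\{Y(1)\mid X\}=1/2,\qquad \E\{Y(0)\mid X\}=a_0+a_1h_1(X)+a_2h_2(X)
\]
for some $h_1,h_2\in\cH$ and $a_0,a_1,a_2\in[-1,1]$. Here the outcome regression is essentially as simple as the score. The minimax errors for the slope are
\[
R_n=\inf_{\widehat\beta}\sup_{P\in\mathcal P}\E_P|\widehat\beta-\beta|,\qquad
R_n^{\lin}=\inf_{\widehat\beta}\sup_{P\in\mathcal P^{\lin}}\E_P|\widehat\beta-\beta|\le R_n.
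\]

A \emph{learning observation} is a pair $(X,M)$ with $X\sim Q$ and $M\mid X\sim\mathrm{Bernoulli}\{\tau(X)\}$. The minimax error for learning the score from $N$ such observations is
\[
L_{q,N}=\inf_{\widehat\tau}\sup_{\tau\in\cH}\E\|\widehat\tau-\tau\|_q,\qquad q\in\{1,2\}.
\]
All estimators may use $Q$ and $\cH$.

\begin{remark}[Other designs and scores]
A lower bound for this trial applies to every larger model, including observational models and models with an unknown covariate law. Exchanging the arms gives the result for the control-arm score. The laws in our proof have $M(0)=0$, so the bound also applies to the score $\E\{M(1)-M(0)\mid X\}$.
\end{remark}

\section{The projected ETE and the learning rate of the score}

\subsection{A lower bound for every score model}

\begin{theorem}[Converse]\label{thm:lower}
Under Assumption~\ref{as:var}, there is $c>0$, depending only on $v_0$, such that $R_n^{\lin}\ge cn^{-1/2}$ and
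\begin{align}
R_n&\ge c\,\frac{\sqrt N}{n}\,\frac{L_{1,N}}{\log(e/L_{1,N})}&&\text{for all }1\le N\le n^2,\label{eq:a}\\
R_n^{\lin}&\ge c\,\min\Big\{L_{2,N}^2,\ \frac{\sqrt N}{n}L_{2,N}\Big\}&&\text{for all }N\ge1.\label{eq:b}
\end{align}
The right side of \eqref{eq:a} is read as zero when $L_{1,N}=0$.
\end{theorem}

Take $N=n^2$ in \eqref{eq:a}. Up to a logarithm, a trial with $n$ units cannot determine the slope more accurately than $n^2$ units determine the score. Bypassing the score can therefore reduce the sample size to its square root, and no further. The bounds are nonasymptotic, so $Q$ and $\cH$ may change with $n$.

The proof rests on the fact that $M(1)$ and $Y(0)$ are observed in different people. The control outcomes carry $O(n)$ bits of information about the score. Reveal $O(n^2)$ learning observations in blocks of size $n$. By the chain rule, some block is nearly independent of the control outcomes, given the earlier blocks. At that point, the trial cannot detect whether the outcome depends on the part of the score that is still unknown. An accurate estimator of $\beta$ can exist only if that part is small.

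\begin{corollary}[Necessary learning rates]\label{cor:nec}
Fix a score model satisfying Assumption~\ref{as:var}.
\begin{enumerate}
\item[(i)] $R_n\to0$ if and only if $L_{1,N}\to0$.
\item[(ii)] If $R_n=O(n^{-1/2})$, then $L_{1,N}=O(N^{-1/4}\log N)$.
\item[(iii)] If $R_n^{\lin}=O(n^{-1/2})$, then $L_{2,N}=O(N^{-1/6})$.
\end{enumerate}
\end{corollary}

As a check, consider H\"older scores of smoothness $s$ in $d$ dimensions. Both learning errors are of order $N^{-s/(2s+d)}$ (Stone, 1982). The two bounds become $n^{-2s/(2s+d)}/\log n$ and $n^{-4s/(4s+d)}$. These are the exponents of Robins et al.\ (2009) for related functionals, with outcome smoothness near zero and equal to $s$. Here they follow from the regression rate alone. A regression lower bound for any other class can be inserted in the same way.

\subsection{A balancing estimator and its risk}

The remainder of a one-step estimator contains the product of the errors in the score and in the outcome regression. In $\mathcal P$ the outcome regression cannot be learned uniformly, so we use weights instead.

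\begin{assumption}[Bounded scores]\label{as:bd}
Every $h\in\cH$ takes values in $[\epsilon_0,1-\epsilon_0]$, where $\epsilon_0>0$.
\end{assumption}

For a statistic $T=T(O)$ with $|T|\le2$, put $\psi_T=\E\{\tau(X)T\}$. The statistics $T_Y=2(2Z-1)Y$ and $T_M=2ZM$ have conditional means $\delta(X)$ and $\tau(X)$. Hence
\begin{equation}\label{eq:ratio}
\beta=\frac{\psi_{T_Y}-\E T_M\,\E T_Y}{\psi_{T_M}-(\E T_M)^2}.
\end{equation}
Let $\mathcal F_n$ be the finite approximation to $\cH$ constructed in Appendix B. The estimator has three steps.
\begin{enumerate}
\item Take disjoint subsamples $I_1$ and $I_2$, each of size $k=\lfloor n/2\rfloor$.
\item For each $T\in\{T_Y,T_M\}$, choose weights $w_i\in[-2,2]$, $i\in I_2$, that minimize
\[
\mathrm{Imb}(w)=\max_{f\in\mathcal F_n}\Big|\frac1k\sum_{i\in I_2}2Z_iw_if(X_i)-\frac1k\sum_{i\in I_1}T_if(X_i)\Big|.
\]
Break ties by taking the solution of smallest norm. Set $\widehat\psi_T=k^{-1}\sum_{i\in I_2}2Z_iw_iM_i$.
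\item Substitute these estimates and the sample means of $T_Y$ and $T_M$ in \eqref{eq:ratio}. Replace the denominator by $v_0$ if it is smaller. Call the result $\widehat\beta$.
\end{enumerate}

\begin{theorem}[Sufficiency]\label{thm:upper}
Suppose that Assumptions~\ref{as:var}--\ref{as:bd} hold, and that $L_{2,N}\le BN^{-a}$ for all $N\ge1$ and some $a\in(0,1/2)$. For $n\ge2$,
\[
\sup_{P\in\mathcal P}\E_P|\widehat\beta-\beta|\le C\rho_n,\qquad
\rho_n=\begin{cases}n^{-1/2},&a>1/4,\\ n^{-1/2}\log n,&a=1/4,\\ n^{-a/(1-2a)},&a<1/4.\end{cases}
\]
The bound also holds over all unknown covariate laws $P_X$ with $dP_X/dQ\le\kappa$ and $\Var_{P_X}(\tau)\ge v_0$. The constant depends only on $a,B,\epsilon_0,v_0$ and $\kappa$.
\end{theorem}

The theorem requires no outcome model and no smoothness of the covariate density. Appendix B extends it to working models spanned by finitely many smooth functions of the score.

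\subsection{The root-$n$ threshold}

\begin{corollary}[Universal threshold]\label{cor:thr}
Suppose that Assumptions~\ref{as:var}--\ref{as:bd} hold, and that $L_{1,N}$ and $L_{2,N}$ both equal $N^{-a+o(1)}$ for some $a>0$. Then $R_n\asymp n^{-1/2}$ if $a>1/4$, and $R_n=n^{-1/2+o(1)}$ if $a=1/4$. If $a<1/4$, root-$n$ estimation is impossible and
\[
n^{-2a-o(1)}\le R_n\le n^{-a/(1-2a)+o(1)}.
\]
\end{corollary}

The two learning exponents agree for H\"older balls. They also agree whenever $\|h-h'\|_2\le C\|h-h'\|_1$ on $\cH$, as one sees by replacing a learner with a nearly closest member of $\cH$ in $L_1$. If they differ, Corollary~\ref{cor:nec} and Theorem~\ref{thm:upper} still apply separately.

\section{Two examples}

The exponents $2a$ and $a/(1-2a)$ meet at $a=1/4$. We now show that both occur below that value.

Fix $a\in(0,1/4)$ and put $\gamma=1/a-2$. Let $X=(X_0,X_1,\dots)$ consist of independent fair signs. Write $h_0(x)=1/2+x_0/8$ and $\chi_S(x)=\prod_{i\in S}x_i$. Define
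\begin{align*}
\cH_A&=\{h_0+K^{-1/\gamma}f(x_1,\dots,x_l)/8:\ l\ge0,\ K=2^l,\ |f|\le1\},\\
\cH_B&=\{h_0+K^{-1/\gamma}\chi_S/8:\ K\ge1,\ S\subset\{1,\dots,K\}\}.
\end{align*}
The first class consists of step functions. In the second, the score contains one unknown interaction. Both satisfy Assumptions~\ref{as:var}--\ref{as:bd}.

\begin{proposition}[Sharpness]\label{prop:examples}
Both classes have $L_{1,N}\asymp L_{2,N}\asymp N^{-a}$. For $\cH_A$,
\[
n^{-2a}/\log n\lesssim R_n\lesssim n^{-2a},\qquad R_n^{\lin}\asymp n^{-4a/(1+2a)}+n^{-1/2}.
\]
For $\cH_B$, $R_n\asymp n^{-a/(1-2a)}$.
\end{proposition}

Thus \eqref{eq:a} is sharp up to its logarithm, while \eqref{eq:b} and Theorem~\ref{thm:upper} for $a<1/4$ are sharp up to constants. The learning exponent decides whether root-$n$ estimation is possible, apart from the boundary case. It does not decide the rate when root-$n$ estimation fails.

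\section{Relation to principal stratification analysis}

We now remove all restrictions on the score. Let $U$ be a real variable such that $Z$ is independent of $X$, $U$ and the potential values jointly. Think of $U$ as unrecorded baseline information. Had it been recorded, the score and slope would be
\[
\tau^U=\E\{M(1)\mid X,U\},\qquad \beta^U=\Cov\{\tau^U,Y(1)-Y(0)\}/\Var(\tau^U).
\]
The choice $U=M(1)$ gives the principal causal contrast
\begin{equation}\label{eq:pc}
\E\{Y(1)-Y(0)\mid M(1)=1\}-\E\{Y(1)-Y(0)\mid M(1)=0\}.
\end{equation}

\begin{theorem}[The unrestricted model]\label{thm:ps}
Let $Q$ have no atoms, and let $C_n$ be a closed interval computed from the data. Suppose that $P(\beta\in C_n)\ge1-\alpha$ for every law with $X\sim Q$ and $\Var(\tau)>0$. Then $P(\beta^U\in C_n)\ge1-\alpha$ for every law with $X\sim Q$ and every $U$ with $\Var(\tau^U)>0$.
\end{theorem}

The observed data do not determine the joint law of $M(1)$ and $Y(0)$. An interval for the slope must therefore cover each value in the identified set of \eqref{eq:pc} with probability at least $1-\alpha$, however large the trial. The inferential advantage of empirical strata comes from the assumption that the score can be learned. Table~\ref{tab} summarizes the cases.

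\begin{table}[ht]
\centering\small
\caption{What a trial can determine about the slope when the outcome is unrestricted.}\label{tab}
\begin{tabular}{@{}p{0.43\linewidth}p{0.52\linewidth}@{}}
\toprule
\textbf{Score model}&\textbf{Consequence}\\\midrule
$L_2$ learning exponent above $1/4$&Root-$n$ estimation, under Assumption~\ref{as:bd}.\\\addlinespace
$L_1$ learning exponent $a<1/4$&Error at least $n^{-2a-o(1)}$.\\\addlinespace
Score not uniformly learnable&No uniformly consistent estimator.\\\addlinespace
Score unrestricted, $Q$ without atoms&Valid intervals also cover principal causal contrasts.\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The rate condition in empirical stratification reflects the estimand and cannot be removed by a better estimator. Restricting the outcome can lower the required exponent below $1/4$. It cannot lower it below $1/6$ if the outcome model contains $\mathcal P^{\lin}$.

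Several limitations remain. First, the necessary condition with exponent $1/4$ is stated in $L_1$, and the sufficient condition in $L_2$. We do not give an exact criterion for classes whose exponents differ in these norms. Second, logarithmic factors remain at the boundary $a=1/4$. Third, neither the reduction nor the balancing estimator is claimed to be computationally efficient. Finally, Theorem~\ref{thm:upper} uses a known treatment probability. It would be useful to have a similar converse for the propensity score in observational studies, where the two sources of information do not separate across arms.

\section*{Supplementary material}

Constants $c$ and $C$ may change between occurrences. In Appendix A they depend only on $v_0$.

\subsection*{Appendix A. Proof of Theorem~\ref{thm:lower}}

For $h\in\cH$ and $d:\mathcal X\to[-1/2,1/2]$, define the law $P_{h,d}$ as follows. Set $M(0)=0$. Given $X$, let $M(1)$, $Y(1)$ and $Y(0)$ be independent Bernoulli variables with means $h$, $1/2$ and $1/2-d$. Then $\tau=h$ and $\delta=d$. Denote the slope by $\beta(h,d)$.

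The choices $d=\pm(h-\E h)/(8\sqrt n)$ give two laws in $\mathcal P^{\lin}$ with slopes $\pm1/(8\sqrt n)$. Their $n$-fold Kullback--Leibler divergence is bounded. The two-point method gives $R_n^{\lin}\ge cn^{-1/2}$.

We prove \eqref{eq:a} and \eqref{eq:b} together. Take $(q,R)=(1,R_n)$ with model $\mathcal P$, or $(q,R)=(2,R_n^{\lin})$ with model $\mathcal P^{\lin}$.

\subsubsection*{A.1 Decoupling the two arms}

\begin{lemma}\label{lem:dec}
Let $\tau$ be a random element of a finite set $\mathcal S\subset\cH$. For $h\in\mathcal S$, let $d_h$ satisfy $\|d_h\|_2\le s$. Suppose that, for all $h,h'\in\mathcal S$, the law $P_{h,d_{h'}}$ lies in the model and $|\beta(h,d_{h'})|\le\rho$. For every integer $m\ge1$, there is $j\in\{1,\dots,m\}$ with the following property. If $\tau'$ is drawn from the posterior of $\tau$ given $(j-1)n$ learning observations, then
\[
\E\{\beta(\tau,d_\tau)-\beta(\tau,d_{\tau'})\}\le2R+\rho s\sqrt{8n/m}.
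\]
\end{lemma}

\begin{proof}
Given $\tau$, draw independent blocks $B_1,\dots,B_m$, each of $n$ learning observations. Independently, draw a block $V$ of $n$ pairs $(X,Y)$ with $X\sim Q$ and $Y\mid X\sim\mathrm{Bernoulli}\{1/2-d_\tau(X)\}$.

The divergence of $\mathrm{Bernoulli}(1/2-u)$ from a fair coin is at most $4u^2$. The chain rule and data processing for mutual information give
\[
\sum_{j=1}^mI(V;B_j\mid B_1,\dots,B_{j-1})=I(V;B_1,\dots,B_m)\le I(V;\tau)\le4ns^2.
\]
Choose $j$ whose term is at most $4ns^2/m$, and put $W=(B_1,\dots,B_{j-1})$. Draw $\tau'$ from the posterior given $W$ using fresh randomness. Generate $V'$ from $\tau'$ as $V$ was generated from $\tau$. Given $W$, the block $V'$ has the law of $V$ and is independent of $B_j$. Thus the divergence of the law of $(W,B_j,V)$ from that of $(W,B_j,V')$ equals $I(V;B_j\mid W)$. By Pinsker's inequality, their total variation distance is at most $s\sqrt{2n/m}$.

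Two blocks produce a trial of size $n$ in the following way. Toss $n$ treatment coins. Give each treated unit an unused pair from the first block and a fair coin as outcome. Give each control an unused pair from the second block and $M=0$. Conditional on $(\tau,\tau')$, the blocks $(B_j,V)$ produce a sample from $P_{\tau,d_\tau}$, and $(B_j,V')$ produce one from $P_{\tau,d_{\tau'}}$.

Take an estimator with maximum risk at most $R+\epsilon$ and truncate it to $[-\rho,\rho]$. Its mean in each experiment is within $R+\epsilon$ of the mean slope. Its two means differ by at most $2\rho s\sqrt{2n/m}$. Let $\epsilon\downarrow0$.
\end{proof}

\subsubsection*{A.2 Learning within a ball}

Put $A=2+v_0^{-1/2}$. For $r\in(0,1]$, define
\[
(\sigma_r,\lambda_r)=\begin{cases}\big(1/\log(1+1/r),\ A\log(1+1/r)\big),&q=1,\\ (r,\ 1),&q=2.\end{cases}
\]
Then $r\sigma_r$ increases with $r$, while $\lambda_r$ is nonincreasing and at least one.

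\begin{lemma}\label{lem:loc}
There is $C$ with the following property. If $h_*\in\cH$ and $r\sigma_r\ge CR$, the ball $\{h\in\cH:\|h-h_*\|_q\le r\}$ can be divided into at most $C\lambda_r$ pieces. Each piece has a learner that uses at most $C(nR\lambda_r/r)^2$ observations and has $L_q$ risk at most $r/100$ throughout the piece.
\end{lemma}

\begin{proof}
We drop the subscript $r$. Define $\eta$ by $6\eta(3+1/v_0)=10^{-4}$.

\emph{Step 1. The pieces.} The functions $e_1=1$ and $e_2=(h_*-\E h_*)/\sqrt{\Var(h_*)}$ are orthonormal and bounded by $v_0^{-1/2}$. On the ball, $|\ip{h-h_*}{e_i}|\le rv_0^{-1/2}$ and $1/\Var(h)\in[4,1/v_0]$. We can therefore divide the ball into at most $C\lambda$ pieces, on each of which
\begin{equation}\label{eq:piece}
|\ip{h-h'}{e_i}|\le\eta r\quad(i=1,2),\qquad
\Big|\frac1{\Var(h)}-\frac1{\Var(h')}\Big|\le\frac\eta\lambda.
\end{equation}
Fix one piece and a finitely supported prior on it.

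\emph{Step 2. The outcome regressions.} For $h$ in the piece, define
\[
g_h=\begin{cases}\sigma\operatorname{sign}(h-h_*)\log(1+|h-h_*|/r),&q=1,\\ h-h_*,&q=2.\end{cases}
\]
In both cases $|g_h|\le1$ and $\|g_h\|_2\le\sigma$. For $q=1$, the second bound follows from $\log^2(1+u)\le u$. Put
\[
\widetilde g_h=g_h-\ip{g_h}{e_1}e_1-\ip{g_h}{e_2}e_2,\qquad b=\frac R{\eta\sigma r},\qquad d_h=b\,\widetilde g_h.
\]
Then $|\widetilde g_h|\le A$ and $\|\widetilde g_h\|_2\le\sigma$. If $C\ge2A/\eta$, we have $b\le1/(2A)$ and hence $|d_h|\le1/2$. For $q=2$, the function $1/2-d_h$ is a combination of $1$, $h$ and $h_*$ with coefficients in $[-1,1]$. So every $P_{h,d_{h'}}$ lies in the required model.

Because $\widetilde g_{h'}$ is orthogonal to $1$ and $h_*$,
\begin{equation}\label{eq:S}
\beta(h,d_{h'})=\frac{b\,S(h,h')}{\Var(h)},\qquad S(h,h')=\ip{h-h_*}{\widetilde g_{h'}},\qquad |S(h,h')|\le\lambda\sigma r.
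\end{equation}
The last bound is $|S|\le Ar$ for $q=1$, and the Cauchy--Schwarz inequality for $q=2$.

\emph{Step 3. Decoupling.} Apply Lemma~\ref{lem:dec} with
\[
s=b\sigma,\qquad\rho=b\lambda\sigma r/v_0,\qquad m=\lceil n(b\sigma\lambda/\eta)^2\rceil.
\]
The posterior draw $\tau'$ uses at most $(m-1)n\le\eta^{-4}(nR\lambda/r)^2$ observations. Put $\Gamma=\E\{S(\tau,\tau)-S(\tau,\tau')\}$, and let $v\le1/4$ be the variance of a fixed member of the piece. By \eqref{eq:piece} and \eqref{eq:S}, replacing $\Var(h)$ by $v$ changes each slope by at most $b\eta\sigma r$. Therefore
\[
\frac{b\Gamma}v\le2b\eta\sigma r+2R+\frac{b\lambda\sigma r}{v_0}\,b\sigma\sqrt{8n/m}
\le b\eta\sigma r\Big(4+\frac{\sqrt8}{v_0}\Big).
\]
It follows that
\begin{equation}\label{eq:Gup}
\Gamma\le\eta\sigma r(1+1/v_0).
\end{equation}

\emph{Step 4. The posterior draw is accurate.} The pair $(\tau,\tau')$ is exchangeable. With \eqref{eq:piece} and $\|g_\tau-g_{\tau'}\|_2\le2\sigma$, this gives
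\begin{equation}\label{eq:sym}
\Gamma=\tfrac12\E\ip{\tau-\tau'}{\widetilde g_\tau-\widetilde g_{\tau'}}
\ge\tfrac12\E\ip{\tau-\tau'}{g_\tau-g_{\tau'}}-2\eta\sigma r.
\end{equation}
Let $D=\E\|\tau-\tau'\|_q$. We claim that
\begin{equation}\label{eq:mono}
\E\ip{\tau-\tau'}{g_\tau-g_{\tau'}}\ge\frac{\sigma D^2}{3r}.
\end{equation}
For $q=2$, the left side is $\E\|\tau-\tau'\|_2^2\ge D^2$, and $\sigma=r$. For $q=1$, the map $u\mapsto\sigma\operatorname{sign}(u)\log(1+|u|/r)$ has derivative $\sigma/(r+|u|)$. Hence, pointwise,
\[
(\tau-\tau')(g_\tau-g_{\tau'})\ge\frac{\sigma(\tau-\tau')^2}{r+|\tau-h_*|+|\tau'-h_*|}.
\]
The denominator has integral at most $3r$. The Cauchy--Schwarz inequality over $(X,\tau,\tau')$ now proves \eqref{eq:mono}.

Combining \eqref{eq:Gup}--\eqref{eq:mono} yields $D^2/r^2\le6\eta(3+1/v_0)$, so $D\le r/100$. By convexity, the posterior mean has no larger risk than the posterior draw. Thus every finitely supported prior on the piece has Bayes risk at most $r/100$ with $N_0=\lfloor\eta^{-4}(nR\lambda/r)^2\rfloor$ observations.

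\emph{Step 5. One learner for the piece.} Regard a learner as a $[0,1]$-valued function of the sample and of $x$. These functions form a convex, weakly compact subset of $L_2$, taken with respect to $Q^{N_0+1}$ and counting measure on the labels. The Bayes risk of a learner is affine in the prior. It is convex and norm-continuous in the learner, hence weakly lower semicontinuous. For a function that is convex and lower semicontinuous on a compact convex set, and concave in its other argument, minimum and supremum can be exchanged (Fan, 1953). Some learner therefore has maximum risk at most $r/100$ on the piece.
\end{proof}

\subsubsection*{A.3 From balls to the whole class}

We use minimum distance selection (Devroye and Lugosi, 2001). Given candidates $f_1,\dots,f_K$, choose $\phi_{ij}$ in the unit ball of the dual of $L_q$ with $\ip{f_i-f_j}{\phi_{ij}}=\|f_i-f_j\|_q$. For both values of $q$, we have $\|\phi_{ij}\|_2\le1$. So $M\phi_{ij}(X)$ has mean $\ip\tau{\phi_{ij}}$ and variance at most one. With $Ct^{-2}\log(2K/\epsilon)$ fresh observations, medians of means estimate all these means within $t\le1$, with probability at least $1-\epsilon$.

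Select the candidate $\widehat f$ whose inner products with the $\phi_{ij}$ have the smallest maximum discrepancy from these estimates. On the event above, the discrepancy of $f_i$ is at most $\|f_i-\tau\|_q+t$. The distance between two candidates is at most the sum of their discrepancies. Hence
\begin{equation}\label{eq:sel}
\|\widehat f-\tau\|_q\le3\min_i\|f_i-\tau\|_q+2t.
\end{equation}

Put $r_j=2^{-j}$, and suppose that $r=r_J$ satisfies $r\sigma_r\ge CR$. Then Lemma~\ref{lem:loc} applies at every $r_j$ with $j\le J$. Fix a countable $L_q$-dense subset $\cH_0\subset\cH$, and start from any $\widehat h_0\in\cH_0$. At stage $j=0,\dots,J-1$, use fresh observations for the following steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:loc} to the ball of radius $r_j$ around $\widehat h_j$. Draw $2(J-j)$ independent batches, and run the learners of all pieces on each batch.
\item Select $\widehat f$ from their outputs, with $t=r_j/50$ and $\epsilon=4^{-(J-j)}$.
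\item Let $\widehat h_{j+1}$ be the first member of $\cH_0$ within $r_j/5$ of $\widehat f$ and within $2r_j$ of $\widehat h_j$. If there is none, keep $\widehat h_j$.
\end{enumerate}

Suppose that $\|\widehat h_j-\tau\|_q\le r_j$, as is true for $j=0$. Then $\tau$ lies in one of the pieces. By Markov's inequality, each batch gives a candidate within $r_j/50$ of $\tau$ with probability at least $1/2$. By \eqref{eq:sel}, $\|\widehat f-\tau\|_q\le r_j/10$ except with probability $2\cdot4^{-(J-j)}$. When this bound holds, the member in step 3 exists and $\|\widehat h_{j+1}-\tau\|_q\le3r_j/10\le r_{j+1}$.

If the first failure occurs at stage $j$, the final error is at most $r_j+\sum_{i\ge j}2r_i\le5r_j$. Therefore
\[
\sup_{\tau\in\cH}\E\|\widehat h_J-\tau\|_q\le r+\sum_{j<J}10\cdot4^{-(J-j)}r_j\le11r.
\]
Since $nR\ge c$, the number of observations used is at most
\[
C\sum_{j<J}\frac{(J-j)(nR\lambda_{r_j})^2+(J-j)+\lambda_{r_j}}{r_j^2}\le C\Big(\frac{nR\lambda_r}r\Big)^2.
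\]

Now fix $N$ with $L_{q,N}>0$, and take a dyadic $r\in[L_{q,N}/24,L_{q,N}/12)$. No learner with $N$ observations has maximum risk as small as $11r$. Thus either $r\sigma_r<CR$ or $N<C(nR\lambda_r/r)^2$. In both cases
\[
R\ge c\min\Big\{r\sigma_r,\ \frac{\sqrt N}n\,\frac r{\lambda_r}\Big\}.
\]
For $q=1$ and $N\le n^2$, this is \eqref{eq:a}. For $q=2$, it is \eqref{eq:b}.\qed

\subsection*{Appendix B. Proofs of Theorem~\ref{thm:upper} and the corollaries}

\emph{Entropy.} Put $\gamma=1/a-2>0$. We use the standard link between learning and entropy (Yang and Barron, 1999). For $\epsilon\le1$, let $\mathcal S\subset\cH$ be finite, $\epsilon/2$-separated in $L_2$, and within $\epsilon$ of one member of $\cH$. With $N\asymp\epsilon^{-1/a}$ observations, some learner has risk at most $\epsilon/16$. It then identifies a member of $\mathcal S$ with probability at least $3/4$. By Assumption~\ref{as:bd}, the divergence of each sample law from that of the center is at most $CN\epsilon^2$. Fano's inequality gives $\log|\mathcal S|\le C\epsilon^{-\gamma}$.

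Refining a cover at successive dyadic scales now gives nets $\mathcal N_j\subset\cH$ of radius $\epsilon_j=2^{-j}$. They satisfy $|\mathcal N_0|=1$ and $\log|\mathcal N_j|\le H_j:=C2^{\gamma j}$, where we take $C\ge1$.

\emph{The class $\mathcal F_n$.} Choose $J$ with $\epsilon_J\asymp n^{-1/\max(2,\gamma)}$. Summing a geometric series shows that
\begin{equation}\label{eq:dud}
n^{-1/2}+\epsilon_J+\sum_{j=1}^J\epsilon_j\sqrt{H_j/n}\le C\rho_n.
\end{equation}
Let $\pi_jh$ be a nearest point to $h$ in $\mathcal N_j$. The increment $\pi_jh-\pi_{j-1}h$ has $L_2$ norm at most $3\epsilon_j$ and ranges over at most $e^{2H_j}$ functions. Let $D_jh$ be this increment truncated at $\pm\theta_j$, where $\theta_j=\epsilon_j\sqrt{n/H_j}$. Define
\[
f_h=\pi_0h+\sum_{j=1}^JD_jh,\qquad\mathcal F_n=\{f_h:h\in\cH\}.
\]
Truncation changes the $j$th increment by at most $9\epsilon_j^2/\theta_j$ in $L_1$. By \eqref{eq:dud} and $dP_X/dQ\le\kappa$,
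\begin{equation}\label{eq:app}
\E_{P_X}|h-f_h|\le C\rho_n\qquad(h\in\cH).
\end{equation}

Consider at most $e^H$ functions, with $H\ge1$, that are bounded by $\theta$ and have second moments at most $s^2$. Bernstein's inequality bounds the expected largest error of their sample means by $C(s\sqrt{H/k}+\theta H/k)$. Apply this at each level $j$ and use \eqref{eq:dud}. For any statistic $V$ with $|V|\le4$,
\begin{equation}\label{eq:emp}
\E\max_{f\in\mathcal F_n}\Big|\frac1k\sum_{i=1}^kV_if(X_i)-\E\{Vf(X)\}\Big|\le C\rho_n.
\end{equation}

\emph{The estimator.} The weights $w_i^*=\E(T\mid X=X_i)$ are feasible. With these weights, the two averages in $\mathrm{Imb}$ have equal means. Thus \eqref{eq:emp} gives $\E\,\mathrm{Imb}(w)\le\E\,\mathrm{Imb}(w^*)\le C\rho_n$. Next,
\begin{align*}
|\widehat\psi_T-\psi_T|\le{}&\Big|\frac1k\sum_{i\in I_2}2Z_iw_i\{M_i-\tau(X_i)\}\Big|
+\Big|\frac1k\sum_{i\in I_1}T_i\tau(X_i)-\psi_T\Big|\\
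&+\mathrm{Imb}(w)+\frac4k\sum_{i\in I_1\cup I_2}|\tau(X_i)-f_\tau(X_i)|.
\end{align*}
The weights depend only on the data in $I_1$ and on $(X_i,Z_i)_{i\in I_2}$. Given these, the first sum has bounded, independent, centered terms. So the first two terms have mean at most $Cn^{-1/2}$. The last is bounded by \eqref{eq:app}. Hence $\E|\widehat\psi_T-\psi_T|\le C\rho_n$. With its denominator bounded below by $v_0$, the ratio \eqref{eq:ratio} is Lipschitz in its bounded arguments. This proves Theorem~\ref{thm:upper}.\qed

\medskip
\emph{Other working models.} For responses in $[0,1]$, least squares over a finite set $\mathcal N$ of $[0,1]$-valued functions satisfies
\begin{equation}\label{eq:ls}
\E\|\widehat\tau-\tau\|_{L_2(P_X)}^2\le C\Big\{\min_{f\in\mathcal N}\|f-\tau\|_{L_2(P_X)}^2+\frac{\log(e|\mathcal N|)}N\Big\}
\end{equation}
(Barron, 1991). Use a separate subsample and a net of radius of order $n^{-a}$. The squared error is then at most $Cn^{-2a}\le C\rho_n$. If $\zeta$ has a Lipschitz derivative, then, conditional on $\widehat\tau$,
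\[
\E\{\zeta(\tau)T\}=\E[\{\zeta(\widehat\tau)-\widehat\tau\zeta'(\widehat\tau)\}T]+\psi_{\zeta'(\widehat\tau)T}+O\big(\|\widehat\tau-\tau\|_{L_2(P_X)}^2\big).
\]
A sample mean estimates the first term. The balancing estimator, after rescaling, estimates the second. Consider a working model spanned by finitely many such functions $\zeta$, whose Gram matrix has eigenvalues bounded away from zero. All entries of its normal equations, and hence its coefficients, are estimable at rate $\rho_n$.

\medskip
\emph{Proof of Corollary~\ref{cor:nec}.} For (ii) and the necessity in (i), take $n=\lceil N^{1/2}\rceil$ in \eqref{eq:a}. For (iii), take $n=\lceil N^{2/3}\rceil$ in \eqref{eq:b}. For the sufficiency in (i), learn $\widehat\tau$ from the treated units in one half of the sample. Except with exponentially small probability, there are at least $\lfloor n/8\rfloor$ of them. Average $\widehat\tau(X)T$ over the other half and use \eqref{eq:ratio}. This gives $R_n\le C(L_{1,\lfloor n/8\rfloor}+n^{-1/2})$.\qed

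\medskip
\emph{Proof of Corollary~\ref{cor:thr}.} Use Theorem~\ref{thm:lower} with $N=n^2$. Use Theorem~\ref{thm:upper} with exponents increasing to $\min(a,1/2)$.\qed

\subsection*{Appendix C. Proof of Proposition~\ref{prop:examples}}

\emph{Learning rates.} Members with $K\ge\epsilon^{-\gamma}$ lie within $\epsilon$ of $h_0$. For smaller $K$, level $K$ has $\epsilon$-entropy at most $K\log(CK^{-1/\gamma}/\epsilon)$ in $\cH_A$, and at most $K\log2$ in $\cH_B$. Both classes therefore have entropy $O(\epsilon^{-\gamma})$, and \eqref{eq:ls} gives $L_{2,N}\lesssim N^{-1/(2+\gamma)}=N^{-a}$.

Level $K$ of either class contains $e^{cK}$ functions with pairwise $L_1$ distances at least $cK^{-1/\gamma}$. For $\cH_A$ this is the Varshamov--Gilbert bound. For $\cH_B$, distinct functions $\chi_S$ disagree with probability $1/2$. The divergences between sample laws are $O(NK^{-2/\gamma})$. Take $K$ to be a large multiple of $N^{\gamma/(2+\gamma)}$. Fano's inequality gives $L_{1,N}\gtrsim N^{-a}$.

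\emph{The class $\cH_A$.} The lower bounds follow from Theorem~\ref{thm:lower}, with $N=n^2$ and $N\asymp n^{2/(1+2a)}$. For the upper bounds, divide $\mathcal X$ into the $2K$ cells determined by $x_0,\dots,x_l$, where $K=2^l$. Estimate $\psi_T$ by the second-order statistic
\[
\frac{2K}{n(n-1)}\sum_{i\ne j}T_i\,(2Z_jM_j)\,\mathbf 1\{X_i,X_j\text{ lie in the same cell}\},
\]
as in Robins et al.\ (2008). Its kernel has bounded conditional means and second moment $O(K)$. Its variance is therefore $O(1/n+K/n^2)$.

Write $t=\E(T\mid X)$, and let a bar denote averaging within cells. The absolute bias is $|\ip{\tau-\bar\tau}{t-\bar t}|$. Every $h\in\cH_A$ satisfies $|h-\bar h|\le K^{-1/\gamma}/4$. So the bias is $O(K^{-1/\gamma})$ in $\mathcal P$ and $O(K^{-2/\gamma})$ in $\mathcal P^{\lin}$. Balancing these against $\sqrt K/n$ gives $n^{-2a}$ and $n^{-4a/(1+2a)}$.

\emph{The class $\cH_B$.} The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $K=n+3$, and let $S$ be uniform over the subsets of $\{1,\dots,K\}$. Put $h=h_0+K^{-1/\gamma}\chi_S/8$, and compare the mixtures of the samples from $P_{h,\chi_S/2}$ and $P_{h,-\chi_S/2}$.

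Regard coordinates $1,\dots,K$ of the sampled covariates as vectors over $\mathbb F_2$. They are linearly independent with probability at least $1-2^{n-K}=7/8$. Given such covariates, the signs $\chi_S(X_i)$ are independent and fair. Reversing the signs of the controls does not change their law. The two mixtures are therefore within $1/8$ in total variation. Unless $S$ is empty, which has probability at most $1/16$, their slopes have opposite signs and size at least $K^{-1/\gamma}/4$. Hence $R_n\gtrsim n^{-1/\gamma}=n^{-a/(1-2a)}$.\qed

\subsection*{Appendix D. Proof of Theorem~\ref{thm:ps}}

Represent the law of $(X,U)$ as that of $(X,u(X,\xi))$, where $\xi$ is uniform on $[0,1]$ and independent of $X$. Divide $\mathcal X$ into $K$ cells of mass $1/K$, and let $k(x)$ be the cell of $x$. Draw independent uniform variables $\xi_1,\dots,\xi_K$. Define a random law $P_\xi$ by taking $X\sim Q$ and giving the potential values their conditional law under $P$ given $X$ and $U=u(X,\xi_{k(X)})$.

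If the $n$ covariates fall in different cells, averaging over the $\xi_k$ reproduces the conditional law of the data under $P$. Thus $\E P_\xi^{\otimes n}$ and $P^{\otimes n}$ are within $n^2/(2K)$ in total variation.

Under $P_\xi$, each of $\E\tau$, $\E\tau^2$, $\E\delta$ and $\E(\tau\delta)$ is an average of $K$ independent bounded terms. Its mean is the corresponding moment for the covariate $(X,U)$ under $P$. Hence, as $K\to\infty$, the slope of $P_\xi$ is defined with probability tending to one and converges in probability to $\beta^U$. Coverage under each $P_\xi$ then implies
\[
P\{\operatorname{dist}(\beta^U,C_n)\le\epsilon\}\ge1-\alpha\qquad\text{for every }\epsilon>0.
\]
Let $\epsilon\downarrow0$ and use that $C_n$ is closed.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., Chingos, M. M. and West, M. R. (2018). Endogenous stratification in randomized experiments. \emph{Review of Economics and Statistics}, 100.

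Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics}, 14.

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}. Kluwer.

Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics}, 23.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. Preprint.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Cheng, C., Wang, R. and Zhang, Y. (2026). Empirical stratification for predictive treatment effect heterogeneity with post-treatment variables. arXiv:2606.11013.

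Chernozhukov, V. et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.

Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics}, 58.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49.

Jia, Z. and Polyanskiy, Y. (2025). Gaussian sequence model: sample complexities of testing, estimation and LFHT. Preprint.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint.

Kent, D. M. et al.\ (2020). The Predictive Approaches to Treatment effect Heterogeneity (PATH) statement. \emph{Annals of Internal Medicine}, 172.

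Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. \emph{Innovations in Theoretical Computer Science}.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Annals of Statistics}, 40.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability}, 15.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Symposium on Discrete Algorithms}.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2.

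Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10.

Vadhan, S. (2017). On learning vs.\ refutation. \emph{Conference on Learning Theory}.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E. and Xie, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27.

\endgroup
\end{document}
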